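\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm,mathtools,tcolorbox}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Sm}{\mathsf{S}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}
\title{Learning Log-Concave Distributions\\ in Nearly Optimal Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the computational complexity of learning an arbitrary log-concave distribution over $\R^d$, in total variation distance, from i.i.d.\ samples. We give an algorithm that reaches error $\eps$ in time $((\log d)/\eps)^{O(d)}$, with no assumption on smoothness, conditioning or support. For constant error the running time is $2^{O(d\log\log d)}$. Earlier methods take time $2^{\Omega(d\log d)}$, and time $2^{\Omega(d)}$ is necessary. For small $\eps\leq 1/\log d$, the running time is polynomial in the number of samples that any estimator must read, with an exponent independent of $d$.

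As a consequence, a convex body can be learned from uniform random points within the same time bound. The algorithm fits one conditional distribution at a time by matching low-degree moments. It controls the tails of the likelihood ratio using tangent planes to the unknown log-density, which it estimates from the data.
\end{abstract}

\section{Introduction}

Log-concave distributions form one of the main nonparametric families in statistics and learning theory. They include the Gaussians, the exponential distributions and the uniform distributions on convex bodies. The question we address is the following.
\begin{quote}
How much time is needed to turn i.i.d.\ points from an unknown log-concave density on $\R^d$ into a density that is within $\eps$ of it in $L_1$ distance?
\end{quote}

Ashtiani, Ben-David and Mehrabian~\cite{ABM} showed that a learner for a class of distributions can be lifted to a learner for its mixtures. They applied this to Gaussians and to log-concave distributions, and left the design of efficient algorithms as an open direction. In the log-concave case there is a large gap even for one component. The learner they use~\cite{DKS} takes about $(d/\eps)^{(d+5)/2}$ samples, while the lower bound is $(c/\eps)^{(d+1)/2}$ for an absolute constant $c$~\cite{KDR}.

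The maximum likelihood estimator does not close this gap. It can be computed in time polynomial in the sample size~\cite{Axelrod}, but it is supported on the convex hull of the sample. The hull of random points from a Euclidean ball misses almost all of the ball until there are $d^{(1/2-o(1))d}$ points~\cite{Bonnet}. A faster algorithm must therefore predict the density outside the convex hull of its data.

In this paper we give such an algorithm. It replaces the factor $d$ in the base of the exponential by a power of $\log d$, in the running time as well as in the sample size.

\subsection{Our Results}

Our main result, Theorem~\ref{thm:main}, states that log-concave distributions over $\R^d$ can be learned to error $\eps$ in time
\[
\left(\frac{\log d}{\eps}\right)^{O(d)}.
\]
The output is a density that can be evaluated and sampled within the same bound. To our knowledge, no algorithm with running time $d^{o(d)}$ was known, even for constant error and uniform distributions on convex bodies.

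Together with the lower bound of~\cite{KDR}, this shows that the time complexity is $(1/\eps)^{\Theta(d)}$ for all small $\eps\le1/\log d$. For small constant $\eps$, it determines the logarithm of the time complexity up to a factor $O(\log\log d)$ (Corollary~\ref{cor:tight}).

We give two applications. Theorem~\ref{thm:body} learns a convex body, and estimates its volume, from uniform random points within the same time. Theorem~\ref{thm:mixture} improves the dependence on $d$ in the sample bound of~\cite{ABM} for mixtures of log-concave distributions, in the realizable setting.

The idea is as follows. Any positive density $\nu$ has a triangular change of coordinates that turns it into a standard Gaussian. We adjust $\nu$ until the data, written in these coordinates, pass moment tests of degree about $m$. Suppose we now add Gaussian noise of variance about $t$ in these coordinates. The conditional mean of a data point given its noisy coordinates is then close to a monotone triangular map. Applying log-concavity of the target $f$ along this map shows that the mean of $\log(f/\nu)$ is $O(td)$.

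This argument needs the noise to erase all degrees above $m$, which it does if $f/\nu$ is well below $e^{tm}$ with high probability. We start with a trivial bound on this ratio and improve it in $O(\log d)$ stages. Each stage estimates tangent planes to $\log f$, uses them to find the points at which the ratio might still be large, and fits those points separately. In the end we can take $t$ of order $\eps^2/d$ with $m$ nearly linear in $d$, so that there are few tests.

\subsection{Related Work}

The multivariate log-concave maximum likelihood estimator was studied in~\cite{CSS}, and its rates in~\cite{KS,Carpenter,KDR}. The first sample bound valid in every dimension is due to Diakonikolas, Kane and Stewart~\cite{DKS}. For fixed $d$, the minimax rate in total variation is $n^{-2/(d+4)}$ up to logarithmic factors~\cite{KDR}. The closest algorithmic work is the polynomial-time computation of the maximum likelihood estimator in~\cite{Axelrod}.

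Faster algorithms exist for special cases. On the line, mixtures of log-concave densities can be learned in nearly linear time~\cite{ADLS,CL}. Baliga~\cite{Baliga} learns densities whose negative logarithm has Hessian between $I/2$ and $2I$, at constant error, with $d^{O(\sqrt d)}$ samples and operations. That work also exploits the damping of high degrees by Gaussian noise. Its curvature assumption excludes convex bodies.

Learning a convex body from random points was proposed by Frieze, Jerrum and Kannan~\cite{FJK}. Goyal and Rademacher~\cite{GR} proved a lower bound of $2^{\Omega(\sqrt d)}$, which was raised to $2^{\Omega(d)}$ in~\cite{KDR}.

Several of our tools are borrowed. The triangular coordinates are those of Rosenblatt~\cite{Rosenblatt} and Knothe~\cite{Knothe}. Our fitting step is a boosting argument of the kind used in~\cite{TTV,HKRR}, and its moment conditions resemble those of vector quantile regression~\cite{CCG}. The effect of averaging monotone maps on entropy underlies displacement convexity and Wasserstein barycenters~\cite{McCann,AC}. The integration by parts in Lemma~\ref{lem:tight} follows the proof of transport inequalities for log-concave measures; see~\cite{Cordero}. We obtain unbiased observations of $\nabla\log f$ from Tweedie's formula~\cite{Efron}.

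\section{The Formal Framework}

A density is \emph{log-concave} if it equals $e^{-V}$ for a convex function $V:\R^d\to\R\cup\{\infty\}$. We use the same symbol for a density and its measure. Logarithms are natural, and $C$ denotes an absolute constant that may change between occurrences. We write $x_{<i}=(x_1,\dots,x_{i-1})$, and similarly $x_{\le i}$.

\begin{definition}[Learning in time $T$]
An algorithm \emph{learns a class $\mathcal F$ to error $\eps$ in time $T$} if, given i.i.d.\ samples from any $f_0\in\mathcal F$, it performs at most $T$ operations and with probability at least $0.9$ outputs a density $\hat f$ with $\|\hat f-f_0\|_1\le\eps$. The output must support evaluation and sampling in $T$ operations.
\end{definition}

An operation is an arithmetic operation or comparison on real numbers, an evaluation of $\exp$, $\log$, the normal distribution function $\Phi$ or its inverse, or a draw from $f_0$ or from $N(0,1)$.

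The failure probability can be lowered to $\beta$ in the usual way. Run the algorithm $O(\log(1/\beta))$ times, estimate the pairwise distances between the outputs by sampling, and return an output that is close to most of the others. This loses a constant factor in the error.

\begin{definition}[Model]
Let $Q=(0,1)^d$. A \emph{model} is a density $\nu$ that vanishes outside $Q$ and has the form $\nu(x)=\prod_i\nu_i(x_i\mid x_{<i})$ on $Q$, where each conditional density $\nu_i(\cdot\mid x_{<i})$ is a positive step function. Its \emph{size} is the largest number of steps. Its \emph{cost} is the number of operations needed to list the $d$ step functions at a given $x$.
\end{definition}

An average of models is a model. A model can be sampled one coordinate at a time.

Let $\gamma$ be the standard Gaussian measure and $\varphi$ its density, in any dimension. The \emph{Gaussian coordinates} of a model $\nu$ are
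\[
U_i(x)=\Phi^{-1}\left(\int_0^{x_i}\nu_i(z\mid x_{<i})\,dz\right).
\]
If $x_i$ is drawn from $\nu_i(\cdot\mid x_{<i})$, then $U_i$ is standard normal. Hence $U$ maps $\nu$ to $\gamma$. Put $J_i=\varphi(U_i)/\nu_i=(\partial U_i/\partial x_i)^{-1}$, so that
\begin{equation}\label{eq:jacobian}
\log\nu=\log\varphi(U)-\sum_i\log J_i .
\end{equation}

Let $h_\alpha$, $\alpha\in\mathbb N^d$, be the orthonormal Hermite polynomials for $\gamma$. They satisfy $|h_\alpha(u)|\le e^{|u|^2/4}$~\cite{Indritz}. The Ornstein--Uhlenbeck operator is
\[
P_tF(u)=\E F\big(e^{-t}u+\sqrt{1-e^{-2t}}\,\Gamma\big),\qquad \Gamma\sim\gamma .
\]
It has a positive symmetric kernel $\kappa_t(u,w)=\prod_i\kappa_t(u_i,w_i)$ with respect to $\gamma$. We have $P_th_\alpha=e^{-t|\alpha|}h_\alpha$ and $\partial_iP_t=e^{-t}P_t\partial_i$.

\section{Learning Log-Concave Distributions}

\begin{theorem}\label{thm:main}
For all $d\ge2$ and $0<\eps\le1/2$, the class of log-concave densities on $\R^d$ can be learned to error $\eps$ in time $((\log d)/\eps)^{Cd}$.
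\end{theorem}

Theorem~1 of~\cite{KDR} states that, for $d\ge2$, every estimator based on $n$ samples has expected squared Hellinger error at least $cn^{-2/(d+1)}$ on some uniform distribution over a convex set, where $c>0$ is absolute. Squared Hellinger distance is at most $L_1$ distance, and $O(\log(1/\eps))$ repetitions of a learner give expected error $O(\eps)$. We obtain the following.

\begin{corollary}\label{cor:tight}
There is an absolute constant $\eps_0>0$ such that, for $\eps\le\eps_0$, the time needed to learn log-concave densities lies between $(1/\eps)^{\Omega(d)}$ and $((\log d)/\eps)^{O(d)}$. If also $\eps\le1/\log d$, it is $(1/\eps)^{\Theta(d)}$.
\end{corollary}

We note three limits of the theorem.
\begin{enumerate}
\item The learner is improper, as its output need not be log-concave. We analyze it only in the realizable setting.
\item We have not optimized the constant in the exponent. For fixed $d$ and $\eps\to0$, the estimators of~\cite{DKS,KDR} use fewer samples.
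\item Time is measured in operations on real numbers. We do not track bit complexity.
\end{enumerate}

\subsection{The Algorithm}

Let $N=d/\eps$. Let $C_0,C_1,C_2$ be large absolute constants, chosen in this order. Define
\[
\ell_j=12^jC_0\log N,\qquad \delta_j=e^{-\ell_j},
\]
and let $r\ge0$ be the least integer with $\ell_r\ge d$. Set
\[
A=C_1\log N,\qquad m=\left\lceil\frac{C_2\,dA\ell_0}{\eps^2}\right\rceil,\qquad D=\binom{d+m}{d},\qquad M=\frac D{\delta_r}.
\]
We have $D\le(e(1+m/d))^d$ and $\ell_r\le\max\{12d,\ell_0\}$. Therefore
\[
\max\{e^d,N\}\le M\le((\log d)/\eps)^{O(d)},
\]
and it suffices to achieve time $M^{O(1)}$.

The algorithm has stages $j=r,r-1,\dots,0$. Within a stage we write $\ell=\ell_j$, $\delta=\delta_j$ and $t=2A\ell/m$. Thus
\begin{equation}\label{eq:t}
e^{-tm}=\delta^{2A},\qquad td\le\frac{2\eps^2\ell}{C_2\ell_0}\le\ell .
\end{equation}
We write $O^*(z)$ for a quantity of absolute value at most $(N\ell)^{c}z$, where $c$ is absolute and does not depend on $C_0,C_1,C_2$. We take $C_0$ so large that each of the finitely many factors $(N\ell)^c$ below is at most $\delta^{-1/4}$.

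The first step moves the target into the cube and smooths it slightly. The proof is in the appendix.

\begin{lemma}\label{lem:pre}
In time $N^{O(1)}$, and with probability at least $0.99$, we can find an invertible affine map and a number $\sigma\in(0,1)$, with $1/\sigma\le CN^2\ell_r$, for which the following holds. Let $X'$ be the image of a sample from the target, and let $\Gamma\sim\gamma$ be independent of it. Put $X=X'+\sigma\Gamma$ and $Y=\Gamma/\sigma$, and let $f=e^{-V}$ be the density of $X$. Then:
\begin{enumerate}
\item[(a)] $f$ is log-concave and within $\eps/2$ of the density of $X'$ in $L_1$ distance;
\item[(b)] $f(Q)\ge1-\delta_r^{12}$;
\item[(c)] every conditional density $f(x_i\mid x_{<i})$ is at most $1/\sigma$;
\item[(d)] $\E[Y\mid X]=\nabla V(X)$;
\item[(e)] $\E|X|^4$, $\E|\nabla V(X)|^4$ and $\sup_{[-1,2]^d}(|V|+|\nabla V|)$ are $O^*(1)$.
\end{enumerate}
\end{lemma}

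From now on we learn $f$ from samples of $(X,Y)$. The stages maintain a model that is rarely much smaller than $f$.

\begin{definition}[Safe model, population]
A model $\pi$ is \emph{$\delta$-safe} if
\[
\Pr_{X\sim f}\{f(X)>\delta^{-A}\pi(X)\}\le\delta^{12}.
\]
A \emph{population} is a density $g=\omega f/p$ on $Q$, where $\omega:Q\to[0,1]$ and $p=\int_Q\omega f\ge\delta^2$. We call $p$ its \emph{mass}. The \emph{full population} has $\omega=1$.
\end{definition}

The algorithm is shown in Figure~\ref{fig:alg}. It uses a procedure $\textsc{Fit}(g,\pi)$, described in Section~\ref{sec:fit}, which returns a model. It also uses a randomized \emph{check} of a point against a model, described in Section~\ref{sec:check}. The function $\omega$ is never evaluated. To sample from the current population, we draw $X\sim f$ until it lies in $Q$ and fails the checks of all earlier rounds of the stage.

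\begin{figure}
\begin{tcolorbox}
Input: $d$, $\eps$ and access to i.i.d.\ samples\\
0. Apply Lemma~\ref{lem:pre}. Let $\pi$ be uniform on $Q$.\\
1. For $j=r,\dots,1$, with $\delta=\delta_j$, do:\\
\phantom{aa}2. Fit the full population, and compute the functions $\hat a_w$ in (\ref{eq:ahat}).\\
\phantom{aa}3. Set $\omega=1$.\\
\phantom{aa}4. While an estimate of $\int_Q\omega f$ with error $\le\delta^2$ exceeds $2\delta^2$, do:\\
\phantom{aaaa}5. Let $\nu=\textsc{Fit}(g,\pi)$, where $g\propto\omega f$.\\
\phantom{aaaa}6. Multiply $\omega(x)$ by $\Pr\{x\text{ fails the check against }\nu\}$.\\
\phantom{aa}7. Replace $\pi$ by the average of the models from line 5 of this stage.\\
8. With $\delta=\delta_0$, fit the full population.\\
9. Output the resulting model, in the original coordinates.
\end{tcolorbox}
\caption{Algorithm for learning a log-concave density}
\label{fig:alg}
\end{figure}

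After line 0, the data are used only to estimate $M^{O(1)}$ expectations. Each is needed to accuracy $M^{-O(1)}$, and each variable has second moment $M^{O(1)}$. We use $M^{O(1)}$ fresh samples for each. By Chebyshev's inequality, all estimates are accurate with probability at least $0.99$. We assume this throughout.

The analysis consists of three lemmas.

\begin{lemma}\label{lem:fit}
Suppose $\pi$ has size $s$ and cost $c$. Then $\textsc{Fit}(g,\pi)$ uses $M^{O(1)}$ samples from $g$ and $(c+s)M^{O(1)}$ operations. It returns a calibrated model (Definition~\ref{def:cal}) of size $s+M^{O(1)}$ and cost $c+sM^{O(1)}$.
\end{lemma}

\begin{lemma}\label{lem:accuracy}
If $\pi$ is $\delta$-safe, $g$ is the full population and $\nu=\textsc{Fit}(g,\pi)$, then $\|f-\nu\|_1^2\le Ctd+O^*(\delta)$.
\end{lemma}

\begin{lemma}\label{lem:stage}
If $\pi$ is $\delta$-safe at the start of a stage, then the loop in line 4 runs at most $4\ell$ times, and the model in line 7 is $\delta^{1/12}$-safe.
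\end{lemma}

We first deduce the theorem from them.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Choose $C_1$ so that $A\ge\log(1/\sigma)$. Then $f\le\sigma^{-d}\le\delta_r^{-A}$. By Lemma~\ref{lem:pre}(b), the uniform model is $\delta_r$-safe. By Lemma~\ref{lem:stage}, the model $\pi$ used in line 8 is $\delta_0$-safe. At that stage $td\le2\eps^2/C_2$, so Lemma~\ref{lem:accuracy} gives $\|f-\nu\|_1\le\eps/2$. By Lemma~\ref{lem:pre}(a), the total error is at most $\eps$.

A stage changes the size $s$ and cost $c$ of $\pi$ to at most $4\ell s+M^{O(1)}$ and $4\ell c+sM^{O(1)}$. If $r\ge1$, then $\ell_r\le12d$ and $r=O(\log d)$, so $(4\ell_r)^r=2^{O(d)}$. All sizes and costs are therefore $M^{O(1)}$. A sample from a population takes at most $\delta^{-2}$ trials on average. The expected running time is thus $M^{O(1)}$, and we abort if this bound is exceeded by a factor of $100$.
\end{proof}

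\subsection{Fitting a Model}\label{sec:fit}

Fix a population $g$ and a model $\pi$, and let $K=\delta^{-10}$. Given a model $\nu$ and a function $\psi$ of $x_{\le i}$, write
\[
\E_i\psi=\int_0^1\psi\,\nu_i(x_i\mid x_{<i})\,dx_i .
\]
We will discard points at which the model behaves badly. To do so, define
\[
Z_i=\prod_{j\le i}\frac{\pi_j}{\nu_j}
+2^{-i/2}\exp\Big(\frac14\sum_{j\le i}\lfloor|U_j|\rfloor^2\Big)
+\sum_{j\le i}\frac1{\nu_j}+d-i .
\]
Then $Z_0=d+2$ and $\E_iZ_i\le Z_{i-1}$. Let $E_i$ be the event that $Z_j<K$ for all $j\le i$, and let $E=E_d$. Put $Z_i^*=Z_i$ on $E_i$ and $Z_i^*=K$ elsewhere, so that $\E_iZ_i^*\le Z_{i-1}^*$. Since $u^2\le2\lfloor|u|\rfloor^2+2$,
\begin{equation}\label{eq:Ubound}
e^{|U_{\le i}|^2/4}\le4^dK^2\qquad\text{on }E_i .
\end{equation}
In particular, $|U_{\le i}|<R$ on $E_i$, where $R=1+2\sqrt{\log(4^dK^2)}=O^*(1)$.

Let $\bar J_j=\min\{J_j,1/\delta\}$ and $\Xi_j=\{1,\,x_j,\,\delta\bar J_j\}$. The functions in $\Xi_j$ take values in $[0,1]$.

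\begin{definition}[Calibrated model]\label{def:cal}
The \emph{tests} for coordinate $i$ are $Z_i^*$ and the functions
\[
\one_{E_i}\,h_\alpha(U_{\le i})\,h_{\alpha'}(U_{\le i})\,\xi,
\]
where $\alpha,\alpha'\in\mathbb N^i$, $|\alpha|,|\alpha'|\le m$ and $\xi\in\Xi_1\cup\dots\cup\Xi_i$. The model $\nu$ is \emph{calibrated} if, for every $i$ and every test $\psi$ for coordinate $i$,
\[
|\E_g(\psi-\E_i\psi)|\le\tau,\qquad\text{where }\tau=1/(dDK).
\]
\end{definition}

The procedure \textsc{Fit} treats the coordinates in order. While some test for coordinate $i$ is violated, it tilts $\nu_i$ in the direction of that test. Each tilt increases the expected log-likelihood, so the procedure stops. The details, and the proof of Lemma~\ref{lem:fit}, are in the appendix.

For the rest of the proof, $\pi$ is $\delta$-safe and $\nu$ is calibrated. The tests $Z_i^*$ give
\begin{equation}\label{eq:Z}
\E_gZ_d^*\le d+3,\qquad\text{and hence}\qquad g(E^c)=O^*(\delta^{10}).
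\end{equation}
Let $\rho=\one_Eg$. Let $\rho^j$ be the measure whose first $j-1$ coordinates have the same marginal as under $\rho$, and whose other coordinates follow $\nu_j,\dots,\nu_d$. For a finite signed measure $\eta$ on $Q$, define
\begin{align*}
\Sm\eta(w)&=\int\kappa_t(U(x),w)\,d\eta(x),\\
\Sm_m\eta(w)&=\sum_{|\alpha|\le m}e^{-t|\alpha|}h_\alpha(w)\int h_\alpha(U)\,d\eta .
\end{align*}
The next lemma says that, after smoothing, agreement on the tests becomes agreement in $L_1(\gamma)$.

\begin{lemma}\label{lem:smooth}
The following bounds hold in the norm of $L_1(\gamma)$.
\begin{enumerate}
\item[(a)] $\|\Sm(\xi\rho)-\Sm_m(\xi\rho)\|\le4\delta^5$ for every measurable $\xi$ with $|\xi|\le1$.
\item[(b)] $\|\Sm(\xi\rho)-\Sm(\xi\rho^j)\|=O^*(\delta^5)$ for every $j$ and every $\xi\in\Xi_j$.
\item[(c)] $\|\Sm\rho-1\|=O^*(\delta^5)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\mu_i$ be the measure obtained by drawing $x_{\le i}$ from $g$, restricting to $E_i$, and drawing the other coordinates from $\nu$. Thus $\mu_0=\nu$ and $\mu_d=\rho$. Consider $\psi=h_\alpha(U)h_{\alpha'}(U)\xi$ with $|\alpha|,|\alpha'|\le m$, $\xi\in\Xi_j$ and $j\le i$. Integrating $\one_{E_i}\psi$ over the coordinates after $i$ gives either zero or a test. So
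\begin{equation}\label{eq:hybrid}
\left|\int\psi\,d\mu_i-\int_{E_i}\psi\,d\mu_{i-1}\right|\le\tau .
\end{equation}

Let $q$ range over polynomials of degree at most $m$ with $\|q\|_{L_2(\gamma)}=1$. The Hermite coefficients of $q$ have $\ell_1$ norm at most $\sqrt D$. Hence (\ref{eq:hybrid}) gives
\[
\int q(U)^2d\mu_i\le\int q(U)^2d\mu_{i-1}+D\tau ,
\]
and so $\int q(U)^2d\mu_i\le2$ for all $i$. Define $\|\eta\|_*=\sup_q\int q(U)\,d\eta$. By Cauchy--Schwarz,
\begin{equation}\label{eq:small}
\|\xi\eta\|_*\le\sqrt{2\eta(Q)}\qquad\text{if }0\le\eta\le\mu_i\text{ and }|\xi|\le1 .
\end{equation}
For every signed measure $\eta$ we also have $\|\Sm\eta\|\le|\eta|(Q)$ and $\|\Sm_m\eta\|\le\|\eta\|_*$.

Split $\rho=\rho'+\rho''$, where $\rho'$ is the restriction to $\{f\le\delta^{-A}\pi\}$. Since $g\le\delta^{-2}f$, safety gives $\rho''(Q)\le\delta^{10}$. Since $\pi\le K\nu$ on $E$, we have $\rho'\le\delta^{-A-12}\nu$. So the image of $\xi\rho'$ under $U$ has a density $F$ with respect to $\gamma$, with $|F|\le\delta^{-A-12}$, and $\Sm(\xi\rho')=P_tF$. By (\ref{eq:t}), and since we may assume $A\ge17$,
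\[
\|\Sm(\xi\rho')-\Sm_m(\xi\rho')\|\le e^{-tm}\delta^{-A-12}\le\delta^5 .
\]
By (\ref{eq:small}), the part $\rho''$ contributes at most $\delta^{10}+\sqrt2\,\delta^5$. This proves (a).

The same split of $\rho$ induces a split of $\rho^j$ into a part that is at most $\delta^{-A-12}\nu$ and a part of mass at most $\delta^{10}$. Also $\rho^j\le\mu_{j-1}$. So (a) holds for $\rho^j$ too.

To prove (b), it now suffices to bound $\|\xi(\rho-\rho^j)\|_*$. Taking $\psi=1$ in (\ref{eq:hybrid}) gives $\mu_{i-1}(E_i^c)\le g(E^c)+\tau$. For $i\ge j$, (\ref{eq:hybrid}) and (\ref{eq:small}) therefore give
\[
\|\xi(\mu_i-\mu_{i-1})\|_*\le\sqrt D\,\tau+\sqrt{2\mu_{i-1}(E_i^c)}=O^*(\delta^5).
\]
The positive measure $\mu_{j-1}-\rho^j$ has mass at most $g(E^c)$, so (\ref{eq:small}) also gives $\|\xi(\mu_{j-1}-\rho^j)\|_*=O^*(\delta^5)$. Summing these bounds proves (b). Part (c) is the case $j=1$, $\xi=1$, because $\Sm\rho^1$ is the constant $g(E)$.
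\end{proof}

\subsection{The Map of Conditional Means}

We associate two random variables with a fit. Let $X$ have law $g$ conditioned on $E$, and let
\begin{equation}\label{eq:W}
W=e^{-t}U(X)+\sqrt{1-e^{-2t}}\,\Gamma
\end{equation}
for a fresh $\Gamma\sim\gamma$. Then $W$ has density $\Sm\rho/g(E)$ with respect to $\gamma$, and
\[
\E[\xi(X)\mid W=w]=\Sm(\xi\rho)(w)/\Sm\rho(w).
\]
By Lemma~\ref{lem:smooth}(c), the law of $W$ is within $O^*(\delta^5)$ of $\gamma$ in total variation. By (\ref{eq:Ubound}), $\E|W|^4=O^*(1)$. Define
\begin{align*}
\Lambda(x)&=\sum_j\log(\bar J_j(x)+\delta),\\
\Theta(w)&=\E[\log f(X)+\Lambda(X)\mid W=w]-\log\varphi(w).
\end{align*}
Then $\Lambda=O^*(1)$ and $\Theta(w)=O^*(1+|w|^2)$.

\begin{lemma}\label{lem:mean}
There are a set $G\subseteq\R^d$ with $\gamma(G^c)=O^*(\delta^2)$ and a map $T:\R^d\to\R^d$ with the following properties.
\begin{enumerate}
\item[(a)] $T_j$ depends only on $w_{\le j}$, and $T_j(w)-2\delta w_j\in[0,1]$. The derivative $\partial_jT_j$ is bounded and at least $2\delta$.
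\item[(b)] For $w\in G$ we have $|T(w)-\E[X\mid W=w]|=O^*(\delta)$ and
\[
\sum_j\log\partial_jT_j(w)\ge\E[\Lambda(X)\mid W=w]-td .
\]
\item[(c)] $|\Sm\rho-1|\le\delta^3$ on $G$, and $\int_Ge^{\Theta}d\gamma\le e^{td+O^*(\delta)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Set
\[
T_j(w)=\frac{\Sm(x_j\rho^j)(w)}{\Sm\rho^j(w)}+2\delta w_j .
\]
Let $z(x_{<j},\cdot)$ be the inverse of $x_j\mapsto U_j$. Its derivative is $J_j$. Under $\rho^j$, the variables $U_j,\dots,U_d$ are independent standard normals, independent of $x_{<j}$. Hence $\Sm\rho^j$ depends only on $w_{<j}$, and
\[
\Sm(x_j\rho^j)(w)=\int\prod_{i<j}\kappa_t(U_i,w_i)\;P_t[z(x_{<j},\cdot)](w_j)\,d\rho(x).
\]
Differentiating in $w_j$ gives
\[
\partial_jT_j=e^{-t}\,\frac{\Sm(J_j\rho^j)}{\Sm\rho^j}+2\delta .
\]
This proves (a). The derivative is bounded because $P_t$ maps $[0,1]$-valued functions to uniformly Lipschitz functions.

Let $G$ be the set on which $|w|^2\le2d+8\ell$ and all the differences in Lemma~\ref{lem:smooth}(b) and (c) are at most $\delta^3$ in absolute value. Markov's inequality gives $\gamma(G^c)=O^*(\delta^2)$. For $w\in G$ and $\xi\in\Xi_j$,
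\[
\left|\frac{\Sm(\xi\rho^j)(w)}{\Sm\rho^j(w)}-\E[\xi(X)\mid W=w]\right|\le4\delta^3 .
\]
Taking $\xi=x_j$ gives the first claim of (b). Taking $\xi=\delta\bar J_j$ gives
\[
\partial_jT_j(w)\ge e^{-t}\,\E[\bar J_j+\delta\mid W=w].
\]
Jensen's inequality now gives the second claim.

For (c) we use concavity of $\log f$. Together with (b) and Lemma~\ref{lem:pre}(e), it shows that on $G$,
\[
\log f(T(w))\ge\E[\log f(X)\mid W=w]-O^*(\delta).
\]
Adding the second claim of (b) and exponentiating, we get
\[
f(T(w))\prod_j\partial_jT_j(w)\ge\varphi(w)\,e^{\Theta(w)-td-O^*(\delta)}\qquad(w\in G).
\]
The left side has integral one over $\R^d$, as one sees by changing variables in the order $w_d,\dots,w_1$. This proves (c).
\end{proof}

We also need to compare $\Lambda$ with the model. We have $\log J_j-\log(\bar J_j+\delta)\le\delta J_j\le\delta/\nu_j$, and (\ref{eq:Z}) gives $\E Z_d(X)\le2(d+3)$. Hence
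\begin{equation}\label{eq:J}
\E\sum_j\log J_j(X)\le\E\Lambda(X)+O^*(\delta).
\end{equation}
The same bound on $\E Z_d(X)$ and Jensen's inequality give $\E|U(X)|^2\le Cd$. So
\[
\E\log\varphi(W)-\E\log\varphi(U(X))=\tfrac12(1-e^{-2t})\big(\E|U(X)|^2-d\big)\le Ctd .
\]
Combining this with (\ref{eq:jacobian}) and (\ref{eq:J}) gives
\begin{equation}\label{eq:model}
\E[\log\varphi(W)-\Lambda(X)]\le\E\log\nu(X)+Ctd+O^*(\delta).
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:accuracy}]
On $G$, use the inequality $\Theta\le td+e^{\Theta-td}-1$ and Lemma~\ref{lem:mean}(c). The event $W\notin G$ has probability $O^*(\delta^2)$, so by Cauchy--Schwarz it contributes $O^*(\delta)$ to $\E\Theta(W)$. Thus $\E\Theta(W)\le td+O^*(\delta)$. Adding (\ref{eq:model}), we obtain
\[
\E\log\frac{f(X)}{\nu(X)}\le Ctd+O^*(\delta).
\]
For the full population, $X$ has density $f\one_E/f(E)$, and $f(E)=1-O^*(\delta^{10})$. This density therefore has relative entropy at most $Ctd+O^*(\delta)$ with respect to $\nu$. Pinsker's inequality and the triangle inequality finish the proof.
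\end{proof}

\subsection{Checking a Model with Tangent Planes}\label{sec:check}

So far we can bound $\log(f/\nu)$ on average. Safety requires a bound with high probability. For this we need to recognize the points at which $\nu$ may be too small, so we construct computable upper bounds on $\log f$.

A superscript $0$ will mark the objects associated with the fit of the full population in line 2. For $w\in\R^d$, define the affine functions
\begin{align*}
b_w(x)&=\E\big[\ip{\nabla V(X^0)}{X^0-x}-\Lambda^0(X^0)\;\big|\;W^0=w\big],\\
a_w(x)&=4\ell+\log\varphi(w)+b_w(x).
\end{align*}
The coefficients of $b_w$ are $O^*(1)$, uniformly in $w$. Concavity gives
\[
\log f(x)\le\log f(X^0)+\ip{\nabla V(X^0)}{X^0-x}.
\]
Conditioning on $W^0=w$, we obtain
\begin{equation}\label{eq:plane}
\log f(x)\le a_w(x)+\Theta^0(w)-4\ell\qquad\text{for all }x,w .
\end{equation}

To estimate $a_w$, let $\xi_0=\ip{\nabla V(x)}{x}-\Lambda^0(x)$ and $\xi_i=\partial_iV$ for $1\le i\le d$. By Lemma~\ref{lem:pre}(d), replacing $\nabla V(X)$ by $Y$ does not change the expectation $\int h_\alpha(U^0)\xi_i\,d\rho^0$. So we can estimate each Hermite coefficient of $\Sm_m(\xi_i\rho^0)$ to accuracy $\delta^5/D$. Call the resulting polynomial $q_i$, and put
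\begin{equation}\label{eq:ahat}
\hat a_w(x)=4\ell+\log\varphi(w)+q_0(w)-\sum_{i=1}^dq_i(w)x_i .
\end{equation}

\begin{lemma}\label{lem:valid}
For $w$ outside a set of $\gamma$-measure $O^*(\delta^2)$, we have $\log f\le a_w$ and $|\hat a_w-a_w|\le1$ on all of $Q$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:mean}(c), (\ref{eq:t}) and Markov's inequality, $\gamma\{\Theta^0>4\ell\}=O^*(\delta^2)$. The first claim then follows from (\ref{eq:plane}).

Each $\xi_i$ is $O^*(1)$ on $Q$. By Lemma~\ref{lem:smooth}(a) and (c), $q_i(w)$ is within $O^*(\delta^5)$ of $\E[\xi_i(X^0)\mid W^0=w]$ in $L_1(\gamma)$. Markov's inequality gives the second claim.
\end{proof}

The planes $a_w$ were built from the full population. The next lemma shows that they are nearly tight on \emph{every} population, provided that a point selects its plane through the Gaussian coordinates of that population's own model.

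\begin{lemma}\label{lem:tight}
Let $\nu$ be calibrated for any population $g$, and let $X,W$ be the associated variables. Then
\[
\E\max\{a_W(X)-\log\nu(X),\,0\}\le C\ell .
\]
\end{lemma}

\begin{proof}
Let $T$ and $G$ be given by Lemma~\ref{lem:mean} for this fit. Since $b_w$ is affine, $\E b_W(X)=\E b_W(\E[X\mid W])$. We replace $\E[X\mid W]$ by $T(W)$, using Lemma~\ref{lem:mean}(b). We then replace $W$ by $W^0$, whose law is within $O^*(\delta^5)$ of that of $W$. By Cauchy--Schwarz, the exceptional events in both steps contribute $O^*(\delta)$. Thus
\begin{equation}\label{eq:b}
\E b_W(X)=\E\ip{\nabla V(X^0)}{X^0-T(W^0)}-\E\Lambda^0(X^0)+O^*(\delta).
\end{equation}

We bound the first term by integration by parts. Extend $U^0$ to $\R^d$ by taking $\nu^0_i$ uniform when $x_{<i}\notin(0,1)^{i-1}$, and by setting $U^0_i=-\infty$ for $x_i\le0$ and $U_i^0=+\infty$ for $x_i\ge1$. Let $\widetilde U$ be the result of clipping each coordinate to $[-R,R]$, and define
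\[
\Psi(x)=(P_tT)(\widetilde U(x)).
\]
Then $|\Psi|=O^*(1)$. The function $\Psi_i$ depends only on $x_{\le i}$, and it is nondecreasing and Lipschitz in $x_i$. Integrating by parts in $x_i$ for each $i$ gives
\[
\int\ip{\nabla V(x)}{x-\Psi(x)}f(x)\,dx=\int\sum_i(1-\partial_i\Psi_i)\,f\,dx .
\]
The complement of $E^0$ has $f$-measure $O^*(\delta^{10})$. It contributes $O^*(\delta^5)$ to the left side, by Cauchy--Schwarz and Lemma~\ref{lem:pre}(e). It contributes at most $O^*(\delta^{10})$ to the right side, since $1-\partial_i\Psi_i\le1$. Using $1-z\le-\log z$, we conclude that
\begin{equation}\label{eq:stein}
\E\ip{\nabla V(X^0)}{X^0-\Psi(X^0)}\le-\E\sum_i\log\partial_i\Psi_i(X^0)+O^*(\delta).
\end{equation}

No clipping occurs on $E^0$. So, almost surely,
\[
\Psi(X^0)=\E[T(W^0)\mid X^0],\qquad
\partial_i\Psi_i(X^0)=\frac{e^{-t}\,\E[\partial_iT_i(W^0)\mid X^0]}{J^0_i(X^0)} .
\]
Substitute these into (\ref{eq:stein}), and apply Jensen's inequality and (\ref{eq:J}). The terms $\E\Lambda^0(X^0)$ cancel in (\ref{eq:b}), leaving
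\[
\E b_W(X)\le td-\E\sum_i\log\partial_iT_i(W^0)+O^*(\delta).
\]
Use Lemma~\ref{lem:mean}(b) on $G$ and the bound $\partial_iT_i\ge2\delta$ off $G$. Then replace $W^0$ by $W$ in the resulting bounded function. This gives
\[
\E b_W(X)\le2td-\E\Lambda(X)+O^*(\delta).
\]
Put $\Delta=a_W(X)-\log\nu(X)$. By (\ref{eq:model}) and (\ref{eq:t}), we have shown that $\E\Delta\le C\ell$.

It remains to bound the negative part of $\Delta$. By (\ref{eq:plane}),
\[
-\Delta\le\log\frac{\nu(X)}{f(X)}+\max\{\Theta^0(W)-4\ell,\,0\}.
\]
The last term is $O^*(1+|W|^2)$ and is nonzero with probability $O^*(\delta^2)$, so its mean is $O^*(\delta)$. The density of $X$ is at most $2\delta^{-2}f$, so $\E[\nu(X)/f(X)]\le2\delta^{-2}$. By Jensen's inequality, the positive part of the first term has mean at most $\log(1+2\delta^{-2})\le3\ell$. The lemma follows.
\end{proof}

We can now define the check. Given $x\in Q$ and a model $\nu$, draw $W$ as in (\ref{eq:W}), with $x$ in place of $X$. The point \emph{passes the check against $\nu$} if
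\[
\hat a_W(x)\le\log\nu(x)+C_3\ell .
\]
Here $C_3=4C+1$, where $C$ is the constant of Lemma~\ref{lem:tight}.

\begin{proof}[Proof of Lemma~\ref{lem:stage}]
Whenever line 5 is reached, the mass is at least $\delta^2$, so $g$ is a population. Consider a point drawn from $g$. By (\ref{eq:Z}), Lemmas~\ref{lem:valid} and~\ref{lem:tight}, and Markov's inequality, it passes with probability at least $3/4-O^*(\delta^2)\ge1/2$. So the mass at least halves in each round, and there are at most $4\ell$ rounds. When the loop stops, the remaining mass is at most $3\delta^2$.

By Lemma~\ref{lem:valid}, in each round the probability that a point from $g$ passes although $f>e^{C_3\ell+1}\nu$ is $O^*(\delta^2)$. The new model $\pi'$ is at least $\nu/(4\ell)$ for each model $\nu$ of the stage. Hence
\[
\Pr_{X\sim f}\big\{f(X)>4\ell\,e^{C_3\ell+1}\pi'(X)\big\}\le f(Q^c)+3\delta^2+4\ell\cdot O^*(\delta^2)\le\delta .
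\]
The constant $C_3$ does not depend on $C_1$, so we may assume $A\ge12(C_3+1)$. Then $4\ell e^{C_3\ell+1}\le\delta^{-A/12}$, and $\pi'$ is $\delta^{1/12}$-safe.
\end{proof}

\section{Learning Convex Bodies}

In the problem of~\cite{FJK,GR}, the learner sees uniform random points from a convex body and must output a set. We write $|B|$ for the volume of $B$.

\begin{theorem}\label{thm:body}
Given uniform random points from an arbitrary convex body $B\subset\R^d$, we can compute in time $((\log d)/\eps)^{O(d)}$ a set $\widehat B$ and a number $v$ such that, with probability at least $0.8$,
\[
|\widehat B\,\triangle\,B|\le\eps|B|\qquad\text{and}\qquad\big|v-|B|\big|\le\eps|B| .
\]
Membership in $\widehat B$ can be decided within the same time.
\end{theorem}

\begin{proof}
Apply Theorem~\ref{thm:main} to $f_0=\one_B/|B|$ with error $\eps/8$. By Markov's inequality, a uniform point $X$ of $B$ satisfies $\big||B|\hat f(X)-1\big|\le\eps/2$ with probability at least $3/4$. Let $\theta$ be the median of $\hat f$ over a large constant number of fresh points. Then $\big||B|\theta-1\big|\le\eps/2$ with probability at least $0.9$.

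Output $v=1/\theta$ and $\widehat B=\{\hat f\ge\theta/2\}$. On $\widehat B\triangle B$ we have $|\hat f-f_0|\ge1/(4|B|)$, so this set has volume at most $\eps|B|/2$.
\end{proof}

The lower bound in Corollary~\ref{cor:tight} comes from convex bodies. So the time for learning the set is nearly optimal in the same sense.

\section{Mixtures of Log-Concave Distributions}

The reduction of~\cite{ABM} gives the following. Suppose a class can be learned to error $\eps$, with failure probability $\beta$, from $\lambda(\beta)/\eps^\alpha$ samples, where $\alpha\ge1$ and $\lambda(\beta)=\Omega(\log(1/\beta))$. Then, for $k\geq2$, its $k$-mixtures can be learned to error $O(\eps)$ from $O(\lambda(\beta/3k)\,k\log k/\eps^{\alpha+2})$ samples. Theorem~\ref{thm:main} provides $\alpha=O(d)$ and $\lambda(\beta)=(2\log d)^{O(d)}\log(2/\beta)$.

\begin{theorem}\label{thm:mixture}
Mixtures of $k\ge2$ log-concave distributions over $\R^d$ can be learned to error $\eps$, with failure probability $\beta$, from
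\[
k\log k\,\log(k/\beta)\left(\frac{\log d}{\eps}\right)^{O(d)}
\]
samples.
\end{theorem}

For constant $\eps$, this replaces the factor $d^{(d+5)/2}$ in~\cite{ABM} by $(\log d)^{O(d)}$. Unlike that bound, it covers only the realizable setting. The reduction tries all assignments of sample points to components, so Theorem~\ref{thm:mixture} makes no claim about running time.

\section{Conclusions}

We showed that log-concave distributions and convex bodies can be learned in time $((\log d)/\eps)^{O(d)}$. This is polynomial in the optimal sample size for small $\eps\le1/\log d$.

We have not reached time $2^{O(d)}$ at constant error. The loss arises because Lemma~\ref{lem:mean} needs conditional means to inverse polynomial accuracy. This forces $tm=\Omega(\log d)$, while the error bound requires $td=O(1)$. It also remains open whether a comparable running time is possible in the agnostic setting, or for mixtures.

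\appendix

\section{Proofs of Lemmas~\ref{lem:pre} and~\ref{lem:fit}}

We use two standard facts from~\cite[Section~5]{LV} about a log-concave density $e^{-V}$ with mean zero and identity covariance. First, its one-dimensional marginals have exponential tails, with absolute constants. Second, $V(z)\le\inf V+Cd$ whenever $|z|\le1/9$.

\begin{proof}[Proof of Lemma~\ref{lem:pre}]
Standardize the target using the empirical mean and covariance of $Cd^2$ samples. By the first fact and Chebyshev's inequality, with probability $0.99$ the resulting density $f_1$ has mean of norm at most $1$ and covariance between $I/2$ and $2I$.

Consider a smooth positive log-concave density $e^{-V}$ with mean zero and identity covariance. Apply the tangent inequality at $x$ to the point of norm $1/9$ in the direction of $\nabla V(x)$. By the second fact,
\[
|\nabla V(x)|/9\le Cd+\ip{\nabla V(x)}{x}.
\]
The last term has mean $d$. So $\int|\nabla e^{-V}|\le Cd$, and a translation by $z$ moves the density by at most $Cd|z|$ in $L_1$. By approximation and a linear change of variables, the same holds for $f_1$.

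Adding Gaussian noise of standard deviation $s=\eps/(Cd^{3/2})$ therefore changes $f_1$ by at most $\eps/2$. It also preserves log-concavity. By the first fact, the smoothed density has mass at most $\delta_r^{12}$ outside $(-L,L)^d$, for $L=C\ell_r$. Map this cube onto $Q$ and set $\sigma=s/(2L)$. This gives (a) and (b).

Part (c) holds because $\Gamma_i$ is independent of $(X_{<i},X_i')$. Part (d) follows by differentiating the convolution.

For (e), note that $\ell_r\le12d\ell$, so $1/\sigma=O^*(1)$. The moment bounds follow from the first fact and (d). Next, $V$ is convex, $\nabla^2V\preceq\sigma^{-2}I$ and $V\ge-d\log(1/\sigma)$. By (b), some $x_0\in Q$ has $V(x_0)\le\log2$. Hence
\[
|\nabla V(x_0)|^2\le2\sigma^{-2}(V(x_0)-\inf V)=O^*(1).
\]
Taylor's formula now bounds $V$ and $\nabla V$ on $[-1,2]^d$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:fit}]
The tests for coordinate $i$ depend only on $\pi$ and $\nu_1,\dots,\nu_i$. So we can calibrate the coordinates in order. Fix $\nu_1,\dots,\nu_{i-1}$ and start with $\nu_i=1$. There are $M^{O(1)}$ tests. By (\ref{eq:Ubound}), they are bounded in absolute value by $H=16^dK^4=M^{O(1)}$.

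We first replace the tests by step functions of $x_i$. Given $x_{<i}$, cut $(0,1)$ at the breakpoints of $\pi_i$ and of the current $\nu_i$. Cut it also where $U_i$ equals $\pm R$ or an integer in $[-R,R]$. Every test is constant where $|U_i|>R$. On each other piece, $Z_i^*$ and $\one_{E_i}$ are constant, and every test is an $M^{O(1)}$-Lipschitz function of $(x_i,U_i)$. Here we use $\partial_ih_\alpha=\sqrt{\alpha_i}\,h_{\alpha-e_i}$ and the bound $1/\nu_i<K$ on $E_i$.

Now refine the partition by a grid in $x_i$ and a grid in $U_i\in[-R,R]$, both of mesh $M^{-O(1)}$. Evaluating a test $\psi$ at the midpoint of each piece gives a step function $\tilde\psi$ with $|\tilde\psi-\psi|\le\tau/10$ almost everywhere. The integral $\E_i\tilde\psi$ is a finite sum.

In each iteration, estimate $\E_g(\tilde\psi-\E_i\tilde\psi)$ to accuracy $\tau/10$ for every test of the current model. If all estimates are at most $0.6\tau$ in absolute value, then coordinate $i$ is calibrated and we move on. Otherwise we have found a test and a sign for which $\zeta=\pm(\tilde\psi-\E_i\tilde\psi)$ satisfies $\E_g\zeta\ge\tau/2$. We then update
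\[
\nu_i\leftarrow\nu_i\,(1+\theta\zeta),\qquad\theta=\frac{\tau}{16H^2}.
\]
Since $\E_i\zeta=0$ and $|\zeta|\le2H$, the result is again a positive conditional density. From $\log(1+z)\ge z-z^2$ for $|z|\le1/2$, the quantity $\E_g\log\nu_i$ increases by at least
\[
\frac{\theta\tau}2-4\theta^2H^2=\frac{\tau^2}{64H^2}.
\]
This quantity starts at zero. By Lemma~\ref{lem:pre}(c) and $g\le\delta^{-2}f$, it always satisfies
\[
\E_g\log\nu_i\le\log\E_g\nu_i\le\log(\delta^{-2}/\sigma).
\]
So there are $M^{O(1)}$ iterations.

The model is stored as the list of chosen tests and signs. Apart from the breakpoints of $\pi_i$, each iteration adds $M^{O(1)}$ breakpoints, so the size is $s+M^{O(1)}$. To list the conditionals at a point $x$, we first list those of $\pi$. Then, for $i=1,\dots,d$, we replay the updates on the step function $\nu_i(\cdot\mid x_{<i})$. This uses only values already computed at the same prefix $x_{<i}$, so no model is evaluated at any other prefix. The cost is therefore $c+sM^{O(1)}$, and the bound on the running time follows.
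\end{proof}

\end{document}
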